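\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Kn}{\ensuremath{\mathbf{K_N}}}
\newcommand{\Bool}{\ensuremath{\mathbf{Bool}}}
\newcommand{\Horn}{\ensuremath{\mathbf{Horn}}}
\newcommand{\HornB}{\ensuremath{\mathbf{Horn}^{\Box}}}
\newcommand{\HornD}{\ensuremath{\mathbf{Horn}^{\Diamond}}}
\newcommand{\Krom}{\ensuremath{\mathbf{Krom}}}
\newcommand{\KromB}{\ensuremath{\mathbf{Krom}^{\Box}}}
\newcommand{\KromD}{\ensuremath{\mathbf{Krom}^{\Diamond}}}
\newcommand{\Core}{\ensuremath{\mathbf{core}}}
\newcommand{\CoreB}{\ensuremath{\mathbf{core}^{\Box}}}
\newcommand{\CoreD}{\ensuremath{\mathbf{core}^{\Diamond}}}
\newcommand{\LL}{\ensuremath{\mathbf{L}}}
\newcommand{\gen}[1]{\langle #1\rangle}
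\newcommand{\maj}{\operatorname{maj}}
\newcommand{\can}{\operatorname{can}}

\title{On Rewritability into the Sub-Propositional Fragments\\ of the Modal Logic \Kn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Horn, Krom, and core fragments of the multi-modal logic \Kn, together with their box and diamond variants, have been compared in expressive power by Bresolin, Mu\~noz-Velasco, and Sciavicco. For translations that may use fresh propositional letters, their hierarchy is incomplete. We determine, over the class of all frames, exactly which modal formulas have such a translation into each fragment: they are the formulas preserved under a corresponding way of aggregating models. It follows that the existence of a translation is decidable for every fragment. We then complete the hierarchy, over every class of frames that contains the two-element reflexive chain. Finally, over all frames, we determine all inclusions between intersections of fragments. Exactly sixteen sets of fragments occur as the set of those into which some formula can be translated. In particular, a formula may have a Horn translation and a Krom translation but no core translation, whereas a Horn box translation and a Krom translation always yield a core one.
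\end{abstract}

\section{Introduction}\label{sec:intro}

A common way to make a modal, temporal, or description logic easier to compute with is to put its formulas in clausal form and to limit the clauses. Horn clauses have at most one positive literal, Krom clauses have at most two literals, and core clauses meet both requirements. One may also ask that literals be built with boxes only, or with diamonds only. The effect of such restrictions on satisfiability has been studied for modal logics~\cite{CL94,Ngu04}, for linear temporal logic~\cite{AKRZ13}, and for temporal description logics~\cite{AKRZ14}. To take advantage of these results, one needs to know what can still be said in the restricted languages.

Bresolin, Mu\~noz-Velasco, and Sciavicco~\cite{BMS16} addressed this question for \Kn. They distinguish a \emph{weak} hierarchy, in which translations keep the alphabet, from a \emph{strong} one, in which fresh letters are allowed. In the strong hierarchy they separate the box and diamond variants of the Horn and core fragments, prove that the three Krom fragments coincide, and leave the completion of the picture as an open problem. The journal version~\cite{BMS18} also covers $\mathbf T$, $\mathbf{K4}$, and $\mathbf{S4}$, and strongly separates Horn from the full logic and core from Krom (Theorem~3.2 there). Its separations of Krom from the full logic and of core from Horn (Theorem~3.3) are weak ones. A finer question than comparing two languages is whether one \emph{given} formula can be translated. Without fresh letters, Jung, Papacchini, Wolter, and Zakharyaschev~\cite{JPWZ19} answered it, by means of Horn simulations, for a different Horn language due to Sturm~\cite{Stu00}. With fresh letters the question is known as \emph{model-conservative rewritability}, and Konev, Lutz, Wolter, and Zakharyaschev~\cite{KLWZ16} studied it for TBoxes in expressive description logics. We know of no earlier characterization or decision procedure for the fragments of~\cite{BMS16}.

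In this paper we answer the finer question, with fresh letters, for all these fragments. Over the class of all frames, a formula is rewritable into a fragment if and only if it is preserved under the \emph{aggregates} associated with that fragment, and this is decidable (Theorem~\ref{th:main}). For the Horn box fragment the problem is \textsc{PSpace}-complete (Corollary~\ref{cor:pspace}). Small aggregates suffice to complete the strong hierarchy over every class of frames containing the two-element reflexive chain, and hence for $\mathbf K$, $\mathbf T$, $\mathbf{K4}$, and $\mathbf{S4}$ (Theorem~\ref{th:hierarchy}). Returning to the class of all frames, we then go from pairs of fragments to arbitrary combinations. There are two implications that the hierarchy does not show (Theorems~\ref{th:law1} and~\ref{th:law2}), and together with the hierarchy they account for every dependence among the fragments (Theorem~\ref{th:profiles}).

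Several of our tools adapt existing ideas. Aggregates are a modal version of the closure of propositional Horn and Krom formulas under intersection and majority (see~\cite{Sch78}). We describe them by the quorum systems of distributed computing~\cite{GB85}, which also appear as families of winning coalitions in graph aggregation~\cite{EG17}. In the Horn case they relate a world to a set of worlds, as the simulations of~\cite{JPWZ19} do. The canonical formula of Section~\ref{sec:agg} is modelled on the canonical Datalog programs of Feder and Vardi~\cite{FV98}.

\section{Preliminaries}\label{sec:prel}

Let $\tau$ be a finite non-empty set of modalities. Formulas of \Kn\ are built from $\top$ and propositional letters with the Boolean connectives and the operators $\Diamond_\alpha,\Box_\alpha$, for $\alpha\in\tau$. They are interpreted as usual in models $M=(W,\{R_\alpha\}_{\alpha\in\tau},V)$. We write $md(\varphi)$ for the modal depth of $\varphi$. For a word $\sigma=\alpha_1\ldots\alpha_k\in\tau^*$, we abbreviate $\Box_{\alpha_1}\ldots\Box_{\alpha_k}$ by $\Box_\sigma$, and similarly for $\Diamond_\sigma$. A world is \emph{$\sigma$-reachable} from $w$ if a path labelled $\sigma$ leads to it from $w$. In a \emph{tree}, each node is reached from the root by exactly one labelled path, whose label is the \emph{address} of the node. A tree satisfies a formula if its root does. We use three standard facts~\cite{BRV}: bounded morphisms preserve truth; a satisfiable formula of depth at most $d$ holds in a finite tree of height at most $d$; and, over a finite alphabet, there are finitely many formulas of depth at most $d$ up to equivalence.

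We follow the definitions of~\cite{BMS16}. \emph{Positive literals} are given by
\[
\lambda::=\top\mid p\mid\Diamond_\alpha\lambda\mid\Box_\alpha\lambda,
\]
and a \emph{clause} is a formula
\[
\Box_\sigma(\neg\lambda_1\vee\ldots\vee\neg\lambda_j\vee\lambda'_1\vee\ldots\vee\lambda'_m),
\]
which we often write as an implication. The fragments \Horn, \Krom, and \Core\ consist of the conjunctions of clauses with $m\le1$, with $j+m\le2$, and with both conditions, respectively. A superscript $\Box$ (a \emph{box fragment}) or $\Diamond$ (a \emph{diamond fragment}) means that only operators of that kind occur in positive literals. The prefix $\Box_\sigma$ is always allowed. The unrestricted language is denoted by \Bool.

Let $\mathcal P$ be the set of letters of $\varphi$, and let $\mathcal C$ be a class of frames. An \emph{extension} of a model over $\mathcal P$ interprets further letters on the same frame. A formula $\psi$ is a \emph{rewriting} of $\varphi$ over $\mathcal C$ if, for every model $M$ over $\mathcal P$ with frame in $\mathcal C$ and every world $w$,
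\[
M,w\Vdash\varphi\quad\Longleftrightarrow\quad M',w\Vdash\psi\text{ for some extension $M'$ of $M$}.
\]
If $\psi$ can be taken in the fragment \LL, then $\varphi$ is \emph{\LL-rewritable} over $\mathcal C$. When no class is mentioned, we mean the class of all frames. The \LL-rewritable formulas are closed under conjunction, since fresh letters can be renamed apart. The strong hierarchy is the relation $\LL\preceq_{\mathcal C}\LL'$, which holds if the formulas of \LL\ can be effectively rewritten into $\LL'$ over $\mathcal C$. Its strict part is $\prec_{\mathcal C}$.

By~\cite[Theorems 8 and 9]{BMS16}, every \Krom-formula is rewritable into both \KromB\ and \KromD. We therefore identify these three languages, and from now on a \emph{fragment} is one of
\[
\Horn,\quad\HornB,\quad\HornD,\quad\Krom,\quad\Core,\quad\CoreB,\quad\CoreD.
\]
Syntactic containment is written $\LL\subseteq\LL'$. In examples, $\Box$ and $\Diamond$ refer to one fixed modality.

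\section{Aggregates of Models}\label{sec:agg}

This section associates an operation on models with each fragment, and shows that it captures rewritability. Let $B\subseteq W$. A \emph{quorum system on $B$} is a non-empty family $Q$ of subsets of $W$ such that:
\begin{itemize}
\item[(Q1)] if $A\in Q$ and $A\cap B\subseteq A'\subseteq W$, then $A'\in Q$;
\item[(Q2)] if $A,A'\in Q$, then $A\cap A'\neq\emptyset$.
\end{itemize}
It follows that $B,W\in Q$, and that any two members of $Q$ meet inside $B$. We call $Q$ a \emph{filter} if it is closed under binary intersection, and \emph{maximal} if it contains $A$ or $W\setminus A$ for each $A\subseteq W$. For non-empty, pairwise intersecting sets $A_1,\ldots,A_k\subseteq B$, the sets that include some $A_i$ form a quorum system $\gen{A_1,\ldots,A_k}$. For instance, $\gen{A}$ is a filter, and $\maj(a,b,c)=\gen{\{a,b\},\{a,c\},\{b,c\}}$ is maximal.

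Consider pointed models $(M_1,w_1),\ldots,(M_k,w_k)$, with $k\ge1$, which we call \emph{inputs}. Let $W$ be the set of worlds of their disjoint union, and let $[\theta]\subseteq W$ be the set of worlds where $\theta$ holds. Let $I_\sigma$ be the set of worlds that are $\sigma$-reachable from some $w_i$. For $A\subseteq W$, let $\Box_\alpha A$ (resp., $\Diamond_\alpha A$) be the set of worlds with all (resp., some) $\alpha$-successors in $A$. A pointed model $(G,g)$ is an \emph{\LL-aggregate} of the inputs if there is a map $Q$ such that the following hold whenever $n$ is $\sigma$-reachable from $g$, for all letters $p$, all $\alpha\in\tau$, and all $A\subseteq W$:
\begin{itemize}
\item[(A1)] $Q(n)$ is a quorum system on $I_\sigma$; it is a filter if \LL\ is \Horn, \HornB, or \HornD, and it is maximal if \LL\ is \Krom;
\item[(A2)] $G,n\Vdash p$ if and only if $[p]\in Q(n)$;
\item[(A$\Box$)] unless \LL\ is a diamond fragment, $\Box_\alpha A\in Q(n)$ if and only if $A\in Q(n')$ for every $\alpha$-successor $n'$ of $n$;
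\item[(A$\Diamond$)] unless \LL\ is a box fragment, $\Diamond_\alpha A\in Q(n)$ if and only if $A\in Q(n')$ for some $\alpha$-successor $n'$ of $n$.
\end{itemize}
By (A2), an aggregate is specified by its frame and by $Q$. If neither $n$ nor any world of $I_\sigma$ has an $\alpha$-successor, then the last two conditions for $\alpha$ follow from (A1); we skip these cases in examples. An aggregate is \emph{plain} if $G$ is a finite tree with root $g$ and the inputs are finite and acyclic. A formula is \emph{preserved} under a kind of aggregate if it holds at $g$ whenever it holds at every $w_i$.

\begin{lemma}\label{lem:sound}
Let $(G,g)$ be an \LL-aggregate of inputs that satisfy $\varphi$, and let $\mathcal C$ contain the frames of $G$ and of the inputs. If $\varphi$ is \LL-rewritable over $\mathcal C$, then $G,g\Vdash\varphi$.
\end{lemma}

\begin{proof}
Let $\psi\in\LL$ be a rewriting. Extend each input to a model of $\psi$, and extend $G$ to the fresh letters according to (A2). It suffices to prove $G,g\Vdash\psi$. For the positive literals $\lambda$ of \LL\ and for reachable $n$, an induction using (A2), (A$\Box$), and (A$\Diamond$) shows that $G,n\Vdash\lambda$ if and only if $[\lambda]\in Q(n)$.

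Suppose that a clause $\Box_\sigma(\lambda_1\wedge\ldots\wedge\lambda_j\to\lambda'_1\vee\ldots\vee\lambda'_m)$ of $\psi$ fails at $g$. Then, for some $\sigma$-reachable $n$, the family $Q(n)$ contains every $[\lambda_i]$ and no $[\lambda'_i]$, while the implication holds throughout $I_\sigma$. Assume first that $m\le1$, and that $j\le1$ or $Q(n)$ is a filter. Then $A=[\lambda_1\wedge\ldots\wedge\lambda_j]$ belongs to $Q(n)$. If $m=0$, then $A\cap I_\sigma=\emptyset$, which is impossible. If $m=1$, then $A\cap I_\sigma\subseteq[\lambda'_1]$, which contradicts (Q1). Two cases remain: $j=2$ and $m=0$; or $j=0$, $m=2$, and $Q(n)$ is maximal. In the first, $[\lambda_1]$ and $[\lambda_2]$ are members of $Q(n)$ that do not meet inside $I_\sigma$. In the second, the same is true of $[\neg\lambda'_1]$ and $[\neg\lambda'_2]$. Both are contradictions.
\end{proof}

For the converse we construct a single candidate rewriting. Fix a satisfiable $\varphi$ with letters $\mathcal P$ and depth $d$. A \emph{$0$-type} is a subset of $\mathcal P$. A \emph{$(k+1)$-type} consists of a subset of $\mathcal P$ and, for each $\alpha$, a set of $k$-types, called its $\alpha$-component. The $k$-type $tp_k(v)$ of a world $v$ records its letters and, if $k>0$, the $(k-1)$-types of its $\alpha$-successors. It determines the truth at $v$ of all formulas of depth at most $k$.

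For a $d$-type $t$, consider the triples $(t,\sigma,s)$ where $|\sigma|\le d$ and $s$ is a $(d-|\sigma|)$-type. Give $(t,\sigma,s)$ the letters of $s$ and, if $|\sigma|<d$, an $\alpha$-edge to $(t,\sigma\alpha,s')$ for every $s'$ in the $\alpha$-component of $s$. Let $U_t$ be the model generated by $(t,\varepsilon,t)$ and pointed at that world, whose $d$-type is $t$. The \emph{canonical inputs} of $\varphi$ are the $U_t$ that satisfy $\varphi$. They are finite and acyclic, and $I_\sigma$ is the set of their worlds with middle component $\sigma$. A formula over $\mathcal P$ of depth at most $d$ is entailed by $\varphi$ if and only if all canonical inputs satisfy it.

For $|\sigma|\le d$ and $A\subseteq I_\sigma$, take a fresh letter $x_{\sigma,A}$, and interpret it as $A$ in the canonical inputs. The \emph{$\sigma$-atoms} are the letters in $\mathcal P$, the letters $x_{\sigma,A}$, and, if $|\sigma|<d$, those literals $\Box_\alpha x_{\sigma\alpha,A}$ and $\Diamond_\alpha x_{\sigma\alpha,A}$ that \LL\ allows. The \emph{canonical formula} $\can_\LL(\varphi)$ is the conjunction of all clauses $\Box_\sigma C$ of \LL\ such that $C$ is a disjunction, without repetitions, of $\sigma$-atoms and negated $\sigma$-atoms, and $C$ holds throughout $I_\sigma$. For unsatisfiable $\varphi$ we put $\can_\LL(\varphi)=\neg\top$. In either case, $\can_\LL(\varphi)$ is a formula of \LL\ of depth at most $d$ that can be computed from $\varphi$.

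\begin{lemma}\label{lem:extend}
Every pointed model of $\varphi$ has an extension that satisfies $\can_\LL(\varphi)$.
\end{lemma}

\begin{proof}
Let $M,w\Vdash\varphi$ and $t=tp_d(w)$, so that $U_t$ is a canonical input. If $|\sigma|\le d$ and $v$ is $\sigma$-reachable from $w$, put $h_\sigma(v)=(t,\sigma,tp_{d-|\sigma|}(v))\in I_\sigma$. The worlds $v$ and $h_\sigma(v)$ agree on $\mathcal P$. If $|\sigma|<d$, then $h_{\sigma\alpha}$ maps the $\alpha$-successors of $v$ onto those of $h_\sigma(v)$. Make $x_{\sigma,A}$ true at exactly the $\sigma$-reachable worlds $v$ with $h_\sigma(v)\in A$. No conflict arises when a world is reachable along several words, because different words use different letters. Now every $\sigma$-reachable $v$ agrees with $h_\sigma(v)$ on all $\sigma$-atoms, and so every clause of $\can_\LL(\varphi)$ holds at $w$.
\end{proof}

\begin{theorem}\label{th:main}
For every fragment \LL\ and every formula $\varphi$ of \Kn, the following are equivalent over the class of all frames:
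\begin{enumerate}
\item $\varphi$ is \LL-rewritable;
\item $\varphi$ is preserved under \LL-aggregates;
\item $\varphi$ is preserved under plain \LL-aggregates;
\item $\can_\LL(\varphi)$ entails $\varphi$.
\end{enumerate}
Hence \LL-rewritability is decidable. If a rewriting exists, then one of depth at most $md(\varphi)$ can be computed.
\end{theorem}

\begin{proof}
All four statements hold if $\varphi$ is unsatisfiable, so assume that it is satisfiable. Lemma~\ref{lem:sound} gives $(1)\Rightarrow(2)$, and $(2)\Rightarrow(3)$ is trivial. If (4) holds, then $\can_\LL(\varphi)$ is a rewriting by Lemma~\ref{lem:extend}. This gives $(4)\Rightarrow(1)$, and it will also give the final claims, since entailment in \Kn\ is decidable.

For $(3)\Rightarrow(4)$, let $G$ be a finite tree of height at most $d$ that satisfies $\can_\LL(\varphi)$. It suffices to show that its restriction to $\mathcal P$ is an \LL-aggregate of the canonical inputs. For $n$ with address $\sigma$, put
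\[
Q(n)=\{A\subseteq W\mid G,n\Vdash x_{\sigma,A\cap I_\sigma}\}.
\]
Under the prefix $\Box_\sigma$, the canonical formula contains the clause $x_{\sigma,I_\sigma}$, the clauses $x_{\sigma,A}\to x_{\sigma,B}$ for $A\subseteq B$, and the clauses $\neg x_{\sigma,A}\vee\neg x_{\sigma,B}$ for $A\cap B=\emptyset$ (including $\neg x_{\sigma,\emptyset}$). So $Q(n)$ is a quorum system on $I_\sigma$. For the three Horn fragments it also contains $x_{\sigma,A}\wedge x_{\sigma,B}\to x_{\sigma,A\cap B}$, and for \Krom\ it contains $x_{\sigma,A}\vee x_{\sigma,I_\sigma\setminus A}$. This proves (A1). The two implications between $p$ and $x_{\sigma,[p]\cap I_\sigma}$ give (A2).

Finally, let $O$ be an operator $\Box_\alpha$ or $\Diamond_\alpha$ allowed by \LL, and let $A\subseteq W$. If $|\sigma|<d$, then the atoms
\[
x_{\sigma,(OA)\cap I_\sigma}\qquad\text{and}\qquad O\,x_{\sigma\alpha,A\cap I_{\sigma\alpha}}
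\]
agree throughout $I_\sigma$. Both implications between them are therefore in the canonical formula, and this is the required instance of (A$\Box$) or (A$\Diamond$). If $|\sigma|=d$, then neither $n$ nor any world of $I_\sigma$ has successors.
\end{proof}

\section{Horn, Krom, and Core Fragments}\label{sec:hkc}

For each fragment \LL\ we shall exhibit a formula $\omega_\LL$ that is not preserved under \LL-aggregates. The first three are
\[
\omega_{\Horn}=p\vee q,\qquad
\omega_{\Krom}=p\wedge q\to r,\qquad
\omega_{\Core}=\Diamond q\wedge\big(p\vee\Diamond(q\wedge\neg r)\big).
\]
The \emph{two-element reflexive chain} is the frame on $\{u,v\}$ in which every $R_\alpha$ is $\{(u,u),(u,v),(v,v)\}$. The subframe generated by $v$ is the \emph{reflexive point}. Truth at a world depends only on the submodel that it generates. So, if a class contains the chain, we may add the reflexive point to it without affecting rewritability. The first claim of the next lemma is, in essence, \cite[Theorem~3.2]{BMS18}.

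\begin{lemma}\label{lem:prop}
If $\mathcal C$ contains the two-element reflexive chain, then, over $\mathcal C$, $\omega_{\Horn}$ is not \Horn-rewritable and $\omega_{\Krom}$ is not \Krom-rewritable.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:sound} with inputs and aggregates based on the reflexive point. Then $\Box_\alpha A=\Diamond_\alpha A=A$, and (A$\Box$) and (A$\Diamond$) are trivial. For the first claim, label $w_1,w_2$ with $\{p\},\{q\}$ and let $Q(g)=\gen{\{w_1,w_2\}}$. The label of $g$ is then empty. For the second, label $w_1,w_2,w_3$ with $\{p\},\{q\},\{p,q,r\}$ and let $Q(g)=\maj(w_1,w_2,w_3)$. The label of $g$ is then $\{p,q\}$.
\end{proof}

As a set of formulas, \Core\ is the intersection of \Horn\ and \Krom. The corresponding statement about rewritability is false.

\begin{theorem}\label{th:core}
The formula $\omega_{\Core}$ is \HornD-rewritable and \Krom-rewritable, but not \Core-rewritable.
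\end{theorem}

\begin{proof}
The \HornD-formula
\[
\Diamond x\wedge\Box(x\to q)\wedge\Box(x\wedge r\to y)\wedge(\Diamond y\to p)
\]
entails $\omega_{\Core}$: a successor with $x$ satisfies $q$, and if it also satisfies $r$, then $p$ holds at the initial world. Conversely, take a pointed model of $\omega_{\Core}$. If it satisfies $p$, interpret $x$ as $q$ and $y$ as $\top$. Otherwise, interpret $x$ as $q\wedge\neg r$ and $y$ as $\bot$. A \Krom-rewriting is $\Diamond q\wedge(p\vee\Diamond x)\wedge\Box(x\to q)\wedge\Box(\neg x\vee\neg r)$, with $x$ interpreted as $q\wedge\neg r$.

For the negative claim we take two trees as inputs. The root $w_1$ has label $\{p\}$, and children $1,2$ with labels $\{q,r\},\emptyset$. The root $w_2$ has label $\emptyset$, and children $3,4$ with labels $\{q\},\{r\}$. Both trees satisfy $\omega_{\Core}$. Let $G$ consist of a root $g$ with three children, and put
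\[
Q(g)=\gen{\{w_1,w_2\}},\quad Q(n_1)=\gen{\{1,3\},\{1,4\}},\quad Q(n_2)=\gen{\{2,3\}},\quad Q(n_3)=\gen{\{2,4\}}.
\]
A set $A$ belongs to some $Q(n_i)$ exactly when it meets both $\{1,2\}$ and $\{3,4\}$, that is, when $\Diamond A\in Q(g)$. It belongs to every $Q(n_i)$ exactly when it includes $\{1,2,3,4\}$, that is, when $\Box A\in Q(g)$. So $G$ is a \Core-aggregate. The label of $n_1$ is $\{q,r\}$ and all other labels are empty, hence $G$ falsifies $\omega_{\Core}$.
\end{proof}

\section{Box and Diamond Fragments}\label{sec:bd}

Two more formulas suffice to complete the strong hierarchy:
\[
\omega_{\HornB}=\Diamond p,\qquad\omega_{\HornD}=p\to\Box q.
\]
The argument for the first one is the intersection argument of~\cite[Theorem~5]{BMS16}, carried out on a smaller frame.

\begin{lemma}\label{lem:chain}
If $\mathcal C$ contains the two-element reflexive chain, then, over $\mathcal C$, $\omega_{\HornB}$ is not \HornB-rewritable and $\omega_{\HornD}$ is not \HornD-rewritable.
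\end{lemma}

\begin{proof}
In both cases the aggregate is based on the chain and pointed at $u$. For the first claim, the inputs are two copies $\{u_i,v_i\}$ of the chain, pointed at $u_i$, with $[p]=\{u_1,v_2\}$. Let $Q(u)=\gen{\{u_1,u_2\}}$ and $Q(v)=\gen{\{v_1,v_2\}}$. We have $\Box_\alpha A\in Q(v)$ if and only if $v_1,v_2\in A$, and $\Box_\alpha A\in Q(u)$ if and only if $A=W$. So (A$\Box$) holds, and $p$ is false everywhere in the aggregate.

For the second claim, the inputs are reflexive points $w_1,w_2$ with labels $\{p,q\},\emptyset$. Let $Q(u)=\gen{\{w_1\}}$ and $Q(v)=\gen{\{w_1,w_2\}}$. Since $\Diamond_\alpha A=A$ and $Q(v)\subseteq Q(u)$, condition (A$\Diamond$) holds. In the aggregate, $p$ is true at $u$ and $q$ is false at $v$.
\end{proof}

\begin{theorem}\label{th:hierarchy}
Let $\mathcal C$ contain the two-element reflexive chain, and let each of $\LL,\LL'$ be \Bool\ or one of the seven fragments. Then $\LL\preceq_{\mathcal C}\LL'$ if and only if $\LL\subseteq\LL'$. In particular:
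\begin{enumerate}
\item $\Krom\prec_{\mathcal C}\Bool$, and \Horn\ and \Krom\ are $\preceq_{\mathcal C}$-incomparable;
\item $\Core\prec_{\mathcal C}\Horn$, $\CoreB\prec_{\mathcal C}\HornB$, and $\CoreD\prec_{\mathcal C}\HornD$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\LL\subseteq\LL'$, the identity is a translation. Suppose that $\LL\not\subseteq\LL'$. Every fragment is an intersection of some of \Horn, \Krom, \HornB, \HornD. So one of these four, say $\LL''$, contains $\LL'$ but not \LL. By inspection, $\omega_{\LL''}$ belongs to \Bool\ and to every fragment not contained in $\LL''$, and hence to \LL. By Lemmas~\ref{lem:prop} and~\ref{lem:chain}, it is not $\LL'$-rewritable over $\mathcal C$.
\end{proof}

From here on we work over all frames. For \HornB\ and \CoreD, Theorem~\ref{th:main} can be put in a simpler form, which we need in the next section. The \emph{join} $T\sqcup T'$ of two disjoint trees is obtained by identifying their roots. A \emph{merge} in a tree identifies two $\alpha$-children of the same node, for some $\alpha$. In both cases the new node receives the children of both old nodes, and the intersection of their labels.

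\begin{theorem}\label{th:merge}
A formula is \HornB-rewritable if and only if the finite trees that satisfy it are closed under joins and merges.
\end{theorem}

\begin{proof}
Let $G$ result from a join or a merge, and let $S(n)$ be the set of old nodes that become $n$. The $\alpha$-successors of the worlds in $S(n)$ form the set
\begin{equation}\label{eq:S}
R_\alpha[S(n)]=\bigcup\{S(n')\mid n'\text{ is an $\alpha$-successor of }n\}.
\end{equation}
For any map of the form $Q(n)=\gen{S(n)}$, equation~\eqref{eq:S} is equivalent to (A$\Box$). So $G$ is a \HornB-aggregate of the old trees, and Lemma~\ref{lem:sound} gives one direction.

For the other, assume that the finite trees satisfying $\varphi$ are closed under both operations. Let $(G,g)$ be a plain \HornB-aggregate of inputs that satisfy $\varphi$. As $W$ is finite, $Q(n)=\gen{S(n)}$ for non-empty sets $S(n)$ that satisfy~\eqref{eq:S}. Form the finite forest of all sequences
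\[
(n_0,m_0)\,\alpha_1\,(n_1,m_1)\ldots\alpha_k\,(n_k,m_k)
\]
such that $n_0=g$, $m_i\in S(n_i)$, and both $(n_{i-1},n_i)$ and $(m_{i-1},m_i)$ are $\alpha_i$-edges. The $\alpha$-children of a sequence are its one-step extensions by $\alpha$, and its label is that of $m_k$. By the inclusion $\subseteq$ in~\eqref{eq:S}, sending a sequence to $m_k$ is a bounded morphism. Since $S(g)\subseteq I_\varepsilon$, every tree of the forest satisfies $\varphi$. By the inclusion $\supseteq$ and induction on the depth of $n$, every pair $(n,m)$ with $m\in S(n)$ ends some sequence. Now join all the trees and then, from the root downwards, merge the sequences with the same $n_k$. By (A2) the result is isomorphic to $G$. So $G$ satisfies $\varphi$, and Theorem~\ref{th:main} applies.
\end{proof}

\begin{corollary}\label{cor:pspace}
Deciding whether a formula of \Kn\ is \HornB-rewritable is \textsc{PSpace}-complete.
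\end{corollary}

\begin{proof}
We use the \textsc{PSpace}-completeness of satisfiability in \Kn~\cite{HM92}. Let $p,q$ not occur in $\theta$. If $\theta$ is unsatisfiable, then $\neg\top$ is a rewriting of $\theta\wedge(p\vee q)$. Otherwise, two trees that satisfy this formula have a join that falsifies $p\vee q$. This proves hardness.

For the upper bound, write $\varphi$ without boxes. The \emph{signature} of a tree is the pair formed by the set of letters of $\varphi$ and the set of subformulas $\Diamond_\alpha\theta$ of $\varphi$ that hold at its root. It determines the truth of all subformulas at the root. Whether a given pair is the signature of a finite tree is a satisfiability question of polynomial size. Let $T+_\alpha T'$ be obtained by attaching $T'$ as a new $\alpha$-child of the root of $T$. The signatures of $T\sqcup T'$ and of $T+_\alpha T'$ can be computed in polynomial time from those of $T$ and $T'$.

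A failure of closure under joins is thus found by guessing two signatures. The pairs formed by a tree and the result of one merge in it are exactly those obtained from some
\[
\big((T_0+_\alpha T_1)+_\alpha T_2,\ \ T_0+_\alpha(T_1\sqcup T_2)\big)
\]
by repeatedly passing from $(T,T')$ to some $(T''+_\beta T,\ T''+_\beta T')$. We guess this construction step by step, storing only the current pair of signatures, and look for a pair in which the first makes $\varphi$ true and the second makes it false. This uses nondeterministic polynomial space, and Savitch's theorem completes the proof.
\end{proof}

A \emph{diamond literal} is a formula $\lambda=\Diamond_\rho q$, where $\rho\in\tau^*$ and $q$ is a letter or $\top$. \emph{Heads} are given by
\[
\chi::=\top\mid p\mid\neg\lambda\mid\chi\wedge\chi\mid\Diamond_\alpha\chi,
\]
and a \emph{rule} is a formula $\Box_\sigma(\lambda\to\chi)$. In both definitions, $\lambda$ ranges over diamond literals.

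\begin{theorem}\label{th:rules}
A formula is \CoreD-rewritable if and only if it is equivalent to a conjunction of rules.
\end{theorem}

\begin{proof}
To rewrite a rule, repeatedly split the conjunctions in its head, and replace $\Box_\sigma(\lambda\to\Diamond_\alpha\chi)$ by $\Box_\sigma(\lambda\to\Diamond_\alpha x)\wedge\Box_{\sigma\alpha}(x\to\chi)$, where $x$ is fresh and is interpreted as $\chi$.

Conversely, let $\varphi$ be \CoreD-rewritable, with letters $\mathcal P$ and depth $d$. Since $\top\to\neg\top$ is a rule, we may assume that $\varphi$ is satisfiable, and we use its canonical inputs. Let $T$ be a finite tree of height at most $d$ that satisfies all rules over $\mathcal P$ of depth at most $d$ entailed by $\varphi$. Up to equivalence these rules are finitely many, so it suffices to show that $T$ satisfies $\varphi$.

Let $n$ be a node of $T$ with address $\sigma$. Say that $A\subseteq I_\sigma$ \emph{fits} $n$ if $n$ satisfies every head of depth at most $d-|\sigma|$ that holds throughout $A$. A diamond literal $\lambda$ true at $n$ has depth at most $d-|\sigma|$, and so $[\lambda]\cap I_\sigma$ fits $n$ by the choice of $T$. In particular, $I_\sigma$ fits $n$. Moreover, every set that fits $n$ meets $[\lambda]\cap I_\sigma$, because otherwise $n$ would satisfy the head $\neg\lambda$.

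The worlds of $G$ are the pairs $(n,A)$ such that $A$ fits $n$, and $(n,A)$ has the label of $n$. Let $Q(n,A)$ be generated by $A$ and by the sets $[\lambda]\cap I_\sigma$, for the diamond literals $\lambda$ true at $n$. All these generators fit $n$, and they pairwise intersect. This gives (A1) and (A2). Put an $\alpha$-edge from $(n,A)$ to $(n',A')$ when $n'$ is an $\alpha$-child of $n$ and $\Diamond_\alpha A'\in Q(n,A)$.

We check (A$\Diamond$). Let $B\in Q(n',A')$ for an $\alpha$-successor $(n',A')$ of $(n,A)$. Then $B$ includes $A'$, or it includes $[\lambda]\cap I_{\sigma\alpha}$ for some $\lambda$ true at $n'$. So $\Diamond_\alpha B$ includes $\Diamond_\alpha A'$ or $[\Diamond_\alpha\lambda]\cap I_\sigma$, and it belongs to $Q(n,A)$. Conversely, let $\Diamond_\alpha B$ include a generator of $Q(n,A)$, which forces $|\sigma|<d$. Put $A'=B\cap I_{\sigma\alpha}$, and let $\chi$ be the conjunction of the heads of depth at most $d-|\sigma|-1$ that hold throughout $A'$. The generator is included in $\Diamond_\alpha A'$, so $\Diamond_\alpha\chi$ holds throughout it, and hence at $n$. Thus $A'$ fits some $\alpha$-child $n'$ of $n$, and $(n',A')$ is an $\alpha$-successor of $(n,A)$ with $B\in Q(n',A')$.

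So $G$, pointed at the pair formed by the root of $T$ and $I_\varepsilon$, is a \CoreD-aggregate, and it satisfies $\varphi$. If $n'$ is an $\alpha$-child of $n$, then $(n',I_{\sigma\alpha})$ is an $\alpha$-successor of every $(n,A)$, because $\Diamond_\alpha I_{\sigma\alpha}\supseteq[\Diamond_\alpha\top]\cap I_\sigma$. The projection from $G$ to $T$ is therefore a bounded morphism, and $T$ satisfies $\varphi$.
\end{proof}

\section{Intersections of Fragments}\label{sec:meet}

Theorem~\ref{th:core} shows that rewritings into two fragments cannot always be combined into a rewriting into a smaller one. We now prove that they can in two cases, and then that all other cases follow from these two.

\begin{theorem}\label{th:law1}
If a formula is \HornB-rewritable and \Krom-rewritable, then it is \Core-rewritable.
\end{theorem}

\begin{proof}
Let $\varphi$ be such a formula, and let $(G,g)$, with the map $Q$, be a plain \Core-aggregate of inputs that satisfy $\varphi$. We add one more input that satisfies $\varphi$, and turn $G$ into a \Krom-aggregate. The claim then follows from Theorem~\ref{th:main}.

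Let $Z$ be the tree with a node $z_\sigma$ for each $\sigma$ such that $I_\sigma\neq\emptyset$, and with $\alpha$-edges from $z_\sigma$ to $z_{\sigma\alpha}$. Label $z_\sigma$ with the letters that hold throughout $I_\sigma$. Since $I_\sigma\subseteq\Box_\alpha A$ if and only if $I_{\sigma\alpha}\subseteq A$, the map $z_\sigma\mapsto\gen{I_\sigma}$ makes $Z$ a \HornB-aggregate. So $Z$ satisfies $\varphi$. Add it to the inputs, and let $W'$ be $W$ together with the nodes of $Z$. For a node $n$ of $G$ with address $\sigma$, and for $A\subseteq W'$, define
\[
A\in Q'(n)\quad\Longleftrightarrow\quad A\cap W\in Q(n),\ \text{ or }\ \big(z_\sigma\in A\text{ and }W\setminus A\notin Q(n)\big).
\]
Each alternative remains true when $A$ is replaced by a superset of $A\cap(I_\sigma\cup\{z_\sigma\})$, which gives (Q1). If $z_\sigma\in A$, then the first alternative implies the second. In this case $A\in Q'(n)$ if and only if $W\setminus A\notin Q(n)$, that is, if and only if $W'\setminus A\notin Q'(n)$. So $Q'(n)$ contains exactly one of any two complementary sets. Together with (Q1), this makes it a maximal quorum system on $I_\sigma\cup\{z_\sigma\}$.

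If $p$ holds at $z_\sigma$, then $I_\sigma\subseteq[p]$, and the first alternative holds for $[p]$. So the second alternative adds no letters, and (A2) is inherited from $Q$. Next, by (A$\Diamond$) and (A$\Box$) for $Q$, we have $\Diamond_\alpha A\in Q'(n)$ if and only if, for some $\alpha$-child $n'$ of $n$,
\[
A\cap W\in Q(n'),\ \text{ or }\ \big(z_\sigma\in\Diamond_\alpha A\text{ and }W\setminus A\notin Q(n')\big).
\]
When $n'$ exists, so does $z_{\sigma\alpha}$, and $z_\sigma\in\Diamond_\alpha A$ means $z_{\sigma\alpha}\in A$. The displayed condition thus says that $A\in Q'(n')$, which proves (A$\Diamond$) for $Q'$. For maximal quorum systems, (A$\Box$) follows from (A$\Diamond$) by complementation.
\end{proof}

\begin{theorem}\label{th:law2}
If a formula is \HornB-rewritable and \CoreD-rewritable, then it is \CoreB-rewritable.
\end{theorem}

\begin{proof}
Call a formula \emph{simple} if it is equivalent to one of the form $\Box_\sigma(\theta\to\Box_\rho\ell)$, where $\theta$ is built from letters, $\top$, and $\bot$ with $\vee$ and boxes, and $\ell$ is a letter, $\top$, or the negation of one of these. Simple formulas are \CoreB-rewritable. Indeed, take a fresh letter $y_\eta$, interpreted as $\eta$, for each subformula $\eta$ of $\theta$, and a fresh letter $x$, interpreted as $\ell$. Under the prefixes at which the subformulas occur, write the clauses $q\to y_q$ (for $q$ a letter or $\top$), $y_{\eta_i}\to y_{\eta_1\vee\eta_2}$, and $\Box_\alpha y_\eta\to y_{\Box_\alpha\eta}$. Then add $\Box_\sigma(y_\theta\to\Box_\rho x)$ and $\Box_{\sigma\rho}(x\to\ell)$.

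Let $\varphi$ satisfy the hypothesis. By Theorem~\ref{th:rules}, it suffices to prove that every rule $\Box_\sigma(\lambda\to\chi)$ entailed by $\varphi$ follows from finitely many simple consequences of $\varphi$. By Theorem~\ref{th:merge}, we may apply joins and merges to finite trees that satisfy $\varphi$.

The head $\chi$ is built with $\wedge$ and diamonds from \emph{parts} of the forms $\top$, $p$, and $\neg\lambda'$. The \emph{position} of a part is the word of the diamonds above it. Call a part \emph{universal} if it is a letter, or if it is $\neg\lambda'$ with $md(\lambda')>0$. Universal parts have the following property:
\begin{itemize}
\item[($*$)] if some nodes are identified, nothing is changed below them, and a universal part holds at the resulting node, then it held at each of the identified nodes.
\end{itemize}
Let $\chi^-$ be obtained from $\chi$ by replacing its universal parts by $\top$. For $\lambda=\Diamond_\rho q$, the formula $\Box_\sigma(\lambda\to\chi^-)$ is equivalent to $\Box_\sigma(\neg\chi^-\to\Box_\rho\neg q)$, so it is a simple consequence of $\varphi$. Also, $\chi$ follows from $\chi^-$ together with the formulas $\Box_\pi\mu$, where $\mu$ is a universal part and $\pi$ is its position. We proceed by induction on $md(\lambda)$.

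Let $md(\lambda)=0$. It is enough to show that $\varphi$ entails the simple formula $\Box_\sigma(\lambda\to\Box_\pi\mu)$, for every universal part $\mu$ with position $\pi$. Take a finite tree that satisfies $\varphi$, and a node $v$ with address $\sigma$ that satisfies $\lambda$. For each non-empty prefix $\pi'$ of $\pi$, in order of length, merge all nodes that are $\pi'$-reachable from $v$. The new tree satisfies $\varphi$, and the label of $v$ is unchanged, so $v$ satisfies $\chi$. Hence $\mu$ holds at the only node that is now $\pi$-reachable from $v$. By ($*$), $v$ satisfied $\Box_\pi\mu$ in the original tree.

Now let $\lambda=\Diamond_\alpha\lambda_0$. By splitting the rule, we may assume that $\chi$ is not a conjunction. If $\chi$ begins with $\Diamond_\alpha$, write $\chi=\Diamond_\alpha\chi_0$; otherwise put $\chi_0=\neg\top$. In both cases the rule $\Box_{\sigma\alpha}(\lambda_0\to\chi_0)$ entails the given one. If $\varphi$ entails it, the inductive hypothesis applies. If not, some finite tree $T$ satisfies $\varphi$ and has a node $c$ with address $\sigma\alpha$ that satisfies $\lambda_0\wedge\neg\chi_0$. In this case we show that $\varphi$ entails the simple formula $\Box_{\sigma\pi}\mu$, for every universal part $\mu$ with position $\pi$.

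Let $T'$ be any finite tree that satisfies $\varphi$. In $T\sqcup T'$, for each non-empty prefix of $\sigma\pi$, in order of length, merge all nodes with that address that lie outside the subtree rooted at $c$. The result satisfies $\varphi$, and the subtree rooted at $c$ is intact. So the parent of $c$ satisfies $\lambda$, and therefore $\chi$. If $\chi$ begins with a diamond, then, by the choice of $c$, that diamond is not witnessed by $c$. Thus, whether $\pi$ is empty or not, $\mu$ holds at a node with address $\sigma\pi$ outside the subtree rooted at $c$. There is only one such node, and all nodes of $T'$ with address $\sigma\pi$ have been identified with it. By ($*$), $T'$ satisfies $\Box_{\sigma\pi}\mu$.
\end{proof}

It remains to treat the two smallest fragments. Let $\gamma=\Box(a\to\Diamond\top)\wedge\Box(\neg c\vee\neg\Diamond\top)$, and put
\[
\omega_{\CoreD}=\neg p\vee\neg q\vee\neg\Diamond\Diamond\top,\qquad
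\omega_{\CoreB}=\gamma\wedge(p\to\Diamond\neg b)\wedge\big(p\to\Diamond(\neg a\wedge\neg(b\wedge c))\big).
\]

\begin{lemma}\label{lem:small}
These formulas have the following properties:
\begin{enumerate}
\item $\omega_{\CoreD}$ is rewritable into \HornD\ and \CoreB, but not into \CoreD;
\item $\omega_{\CoreB}$ is rewritable into \HornB, \HornD, and \Core, but not into \CoreB.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The formula is a clause of \HornD. A \CoreB-rewriting is
\[
(p\to\Box\Box x)\wedge(q\to\Box\Box y)\wedge\Box\Box(\neg x\vee\neg y),
\]
where $x$ and $y$ take, everywhere, the values that $p$ and $q$ have at the initial world. For the negative claim, the inputs are the paths $w_1\to s_1\to t_1$, $w_2\to s_2\to t_2$, and $w_3\to s_3$, with $[p]=\{w_1,w_3\}$ and $[q]=\{w_2,w_3\}$. All three satisfy the formula. Let $G$ be the path $g\to s\to t$, with
\[
Q(g)=\maj(w_1,w_2,w_3),\qquad Q(s)=\maj(s_1,s_2,s_3),\qquad Q(t)=\gen{\{t_1,t_2\}}.
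\]
We have $\Diamond A\in Q(g)$ exactly when $A$ contains two of the $s_i$, and $\Diamond A\in Q(s)$ exactly when $t_1,t_2\in A$. So $G$ is a \CoreD-aggregate, and it satisfies $p\wedge q\wedge\Diamond\Diamond\top$.

(2) A \HornB-rewriting, with $f$ interpreted as $\bot$ and $y$ as $a\vee(b\wedge c)$, is the conjunction of
\[
\Box\Box\neg f,\quad\Box(\neg a\vee\neg\Box f),\quad\Box(c\to\Box f),\quad\neg p\vee\neg\Box b,\quad\Box(a\to y),\quad\Box(b\wedge c\to y),\quad\neg p\vee\neg\Box y.
\]
Let $\delta=\gamma\wedge(p\to\Diamond x)\wedge\Box(\neg x\vee\neg b)$, which belongs to \CoreD. A \HornD-rewriting, with $x$ interpreted as $\neg b$ and $y$ as $\neg a\wedge\neg(b\wedge c)$, is
\[
\delta\wedge(p\to\Diamond y)\wedge\Box(\neg y\vee\neg a)\wedge\Box(\neg y\vee\neg b\vee\neg c).
\]
We claim that a \Core-rewriting is
\[
\psi=\delta\wedge\Box(x\to\Box z)\wedge\Box(a\to y)\wedge\Box(c\to y)\wedge(\neg\Box y\vee\neg\Diamond\Diamond z).
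\]
To see that $\psi$ entails $\omega_{\CoreB}$, only the last conjunct of $\omega_{\CoreB}$ needs an argument. Assume $\psi\wedge p$. If $\Box y$ fails, then some successor satisfies $\neg a\wedge\neg c$. If $\Box y$ holds, then $\Diamond\Diamond z$ fails, so a successor that satisfies $x$ has no successors itself. By $\delta$, it satisfies $\neg a\wedge\neg b$.

Conversely, take a pointed model of $\omega_{\CoreB}$, and interpret $y$ as $a\vee c$. If $p$ fails, interpret $x$ and $z$ as $\bot$. If $p\wedge\neg\Box y$ holds, interpret $x$ as $\neg b$ and $z$ as $\top$. If $p\wedge\Box y$ holds, then a successor with $\neg a\wedge\neg(b\wedge c)$ satisfies $c\wedge\neg b$, and by $\gamma$ it has no successors. Make $x$ true at that world only, and interpret $z$ as $\bot$. In each case $\psi$ holds.

For the negative claim we take three inputs. The root $w_i$ has two children $s_i$ and $e_i$, and $s_i$ has one child $t_i$. The valuation is
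\[
[p]=\{w_1,w_2\},\qquad[a]=\{s_1,s_2,s_3\},\qquad[b]=\{e_1,e_3\},\qquad[c]=\{e_2,e_3\}.
\]
All three satisfy $\omega_{\CoreB}$. Let $G$ have the same shape, with nodes $g,s,e,t$. Write $B_{ij}=\{s_i,e_i,s_j,e_j\}$, and put
\begin{align*}
Q(g)&=\maj(w_1,w_2,w_3), & Q(s)&=\gen{B_{12},B_{13},B_{23},[a]},\\
Q(t)&=\maj(t_1,t_2,t_3), & Q(e)&=\gen{B_{12},B_{13},B_{23},[b],[c]}.
\end{align*}
In each family the generators pairwise intersect. We check (A$\Box$).
\begin{itemize}
\item We have $\Box A\in Q(g)$ exactly when $A$ includes some $B_{ij}$. This is equivalent to $A\in Q(s)\cap Q(e)$, because $[a]\cup[b]\supseteq B_{13}$ and $[a]\cup[c]\supseteq B_{23}$.
\item The set $\Box A$ contains every $e_i$. So it always belongs to $Q(e)$, as is required at a leaf.
\item For the same reason, $\Box A\in Q(s)$ exactly when $\Box A$ contains two of the $s_i$, that is, when $A\in Q(t)$.
\end{itemize}
So $G$ is a \CoreB-aggregate. It has $p$ at $g$, $a$ at $s$, and $b\wedge c$ at $e$, and therefore falsifies $\omega_{\CoreB}$.
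\end{proof}

The \emph{profile} of a formula is the set of those fragments, among the seven, into which it is rewritable over the class of all frames.

\begin{theorem}\label{th:profiles}
A set $X$ of fragments is the profile of some formula of \Kn\ if and only if:
\begin{enumerate}
\item $\LL\in X$ and $\LL\subseteq\LL'$ imply $\LL'\in X$;
\item $\HornB,\Krom\in X$ implies $\Core\in X$;
\item $\HornB,\CoreD\in X$ implies $\CoreB\in X$.
\end{enumerate}
There are exactly sixteen profiles.
\end{theorem}

\begin{proof}
Condition (1) is clearly necessary, and (2) and (3) are Theorems~\ref{th:law1} and~\ref{th:law2}. Conversely, let $X$ satisfy the three conditions, and let $Y$ be the set of $\subseteq$-maximal fragments outside $X$. Let $\varphi$ be the conjunction of the formulas $\omega_\LL$ for $\LL\in Y$, written in pairwise disjoint alphabets (so $\varphi=\top$ if $Y=\emptyset$). We show that the profile of $\varphi$ is $X$.

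First, for $\LL\in Y$, the formula $\omega_\LL$ is rewritable into every member of $X$. By (1), no member of $X$ is contained in \LL. There are three cases.
\begin{itemize}
\item If \LL\ is \Horn, \Krom, \HornB, \HornD, or \CoreD, then $\omega_\LL$ is rewritable into every fragment not contained in \LL. For the first four it belongs to those fragments, and for the last one this is Lemma~\ref{lem:small}(1).
\item If $\LL=\Core$, then $\Krom\in X$ by maximality, and so $\HornB\notin X$ by (2). Hence $X\subseteq\{\HornD,\Horn,\Krom\}$, and Theorem~\ref{th:core} applies.
\item If $\LL=\CoreB$, then $\HornB\in X$ by maximality, and so $\CoreD\notin X$ by (3). Hence Lemma~\ref{lem:small}(2) applies.
\end{itemize}
Thus the profile of $\varphi$ includes $X$.

Second, $\varphi$ is not \LL-rewritable for any $\LL\in Y$. We have refuted $\omega_\LL$ in an \LL-aggregate whose inputs all satisfy $\omega_\LL\wedge\Diamond\top$. Each of the seven formulas can be made true at any world that satisfies $\Diamond\top$: make all its letters false everywhere for $\omega_{\CoreB}$ and $\omega_{\CoreD}$, and true everywhere for the other five. So the inputs extend to models of $\varphi$. The aggregate, extended according to (A2), still falsifies $\omega_\LL$, and Lemma~\ref{lem:sound} applies. Since every fragment outside $X$ is contained in a member of $Y$, the profile is exactly $X$.

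It remains to count. Five profiles omit \Krom: the empty set, and \Horn\ with any subset of $\{\HornB,\HornD\}$. Three contain \Krom\ but not \Core, namely $\{\Krom\}$, $\{\Krom,\Horn\}$, and $\{\Krom,\Horn,\HornD\}$. A profile that contains \Core\ has three possible sets of box fragments and three possible sets of diamond fragments, and (3) excludes one of the nine combinations. The total is $5+3+8=16$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have characterized, over all frames, the formulas of \Kn\ that can be rewritten with fresh letters into each sub-propositional fragment, and we have shown that the profile of a formula is computable. Fig.~\ref{fig:results} displays the strong hierarchy, whose completion was asked for in~\cite{BMS16}. Once the three Krom fragments are identified, it coincides with syntactic containment. Intersections do not follow the syntax. By Theorem~\ref{th:core} and Lemma~\ref{lem:small}, each of the syntactic identities
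\[
\Core=\Horn\cap\Krom,\qquad\CoreB=\HornB\cap\KromB,\qquad\CoreD=\HornD\cap\KromD
\]
fails for the corresponding classes of rewritable formulas.

Two questions remain open. The canonical formula has non-elementary size, and we have determined the complexity of rewritability only for \HornB. Also, while Theorem~\ref{th:hierarchy} covers $\mathbf T$, $\mathbf{K4}$, and $\mathbf{S4}$, the characterization and the list of profiles are proved only for the class of all frames. We do not know whether rewritability is decidable over transitive frames.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=latex,thick,yscale=1.25]
\node (B) at (0,3) {\Bool};
\node (K) at (-4,2) {$\Krom\equiv\KromB\equiv\KromD$};
\node (H) at (2,2) {\Horn};
\node (C) at (-2,1) {\Core};
\node (HB) at (1,1) {\HornB};
\node (HD) at (4,1) {\HornD};
\node (CB) at (-1,0) {\CoreB};
\node (CD) at (2.5,0) {\CoreD};
\foreach \s/\t in {B/K,B/H,K/C,H/C,H/HB,H/HD,C/CB,C/CD,HB/CB,HD/CD}
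  \draw[->] (\s) -- (\t);
\end{tikzpicture}
\caption{The strong hierarchy over any class of frames that contains the two-element reflexive chain. Each arrow points to a strictly less expressive language. Languages not connected by a directed path are incomparable.}
\label{fig:results}
\end{figure}

\end{document}
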